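# Maximal Sets of Mixing Matrices for Learning from Weak Labels: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof of the theorem of Cid-Sueiro, García-García and Santos-Rodríguez that identifies, and bounds the dimension of, the maximal set of mixing matrices for which a linear transformation preserves the classification or ranking calibration of losses. We compare two posteriors placed symmetrically about a decision boundary and subtract the resulting inequalities. The theorem needs a hypothesis that its original proof uses tacitly: the conventional loss must be calibrated at the class weights produced by the transformation. This is automatic when the weights are non-negative, and we show that the theorem is false without it. Under the same hypothesis, maximality also holds for each individual loss, apart from one degenerate family of two-class matrices. We also give a short proof of the companion characterization for strictly proper losses and correct its dimension bound.

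## 1 Introduction

Whether minimizing a surrogate loss leads to optimal decisions is a classical question in multiclass learning, and its answer is expressed through classification calibration [7, 9]. When only weak labels are observed, the answer also depends on the mixing matrix $M$ that generates them from the true class.

A standard way of building a weak loss is to apply a matrix $\tilde Y$ of virtual labels to a conventional loss. This construction was studied for proper losses in [2], and later work has considered its lower-boundedness [8] and sufficient conditions for calibration in a larger family of losses [1]. The main result of Cid-Sueiro, García-García and Santos-Rodríguez [3, Theorems 3 and 4] is that, for both ranking and classification calibration, the maximal set of mixing matrices is given by

$$\tilde YM=\lambda I+\mathbf 1v^\top,\qquad \lambda>0 .$$

Their proof approaches a tie between two classes from both sides, passes to the limit, compares coefficients, and assembles the matrix from two families of equations on its entries. It is the only proof of this theorem that we know of.

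The underlying rigidity of linear maps that preserve the largest component has appeared elsewhere, and we do not claim it as new. Zhu et al. [10, Theorem 5] establish it for stochastic matrices that preserve the whole set of largest components, ties included. Mattei and Loureiro [6, Section 5] and Kirscher et al. [5, Appendix A.2] obtain it for linear recalibration of logits. These results take the preservation of maxima as their hypothesis, whereas here it must be deduced from a loss. Our proofs use none of the results just cited.

Our contributions are as follows:

1. We prove the theorem of [3], with its tacit hypothesis that the conventional loss is calibrated at the weights $\tilde YM\eta$ for all posteriors $\eta$. One subtraction replaces the limits and the entrywise computation, gives the sign of $\lambda$, and covers both kinds of calibration (Section 3.2, Theorem 2).
2. Under that hypothesis, the same device gives maximality for each individual loss, with one explicit exception for two classes (Section 3.2, Theorem 3).
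3. We prove the characterization for strictly proper losses by adding two risks, in place of the supporting-hyperplane argument of [3], and we correct its dimension bound (Section 3.2, Theorem 1).
4. We show that the tacit hypothesis cannot be removed, and we determine the maximal sets when it is dropped (Section 4).

## 2 Formulation

### 2.1 Notation

There are $c\ge2$ classes and $d$ weak labels. We write $e_1,\dots,e_c$ for the unit vectors of $\mathbb R^c$, $\mathbf 1$ and $\mathbf 1_d$ for the all-ones vectors of $\mathbb R^c$ and $\mathbb R^d$, and $\mathcal P$ for the probability simplex in $\mathbb R^c$. Inequalities between vectors or matrices are entrywise. A vector $u$ has *winner* $i$ if $u_i>u_k$ for all $k\ne i$. The dimension of a nonempty set is that of its affine hull.

### 2.2 Learning from Weak Labels

Let $\mathcal M$ be the set of non-negative $d\times c$ matrices whose columns sum to one. The entry $m_{ij}$ of a mixing matrix $M\in\mathcal M$ is the probability of weak label $i$ given class $j$. At an instance with class posterior $\eta\in\mathcal P$, the weak label therefore has distribution $M\eta$.

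A conventional loss is a map $\tilde\Psi:\mathbb R^c\to\mathbb R^c$ that lists the cost of a score vector $f$ under each class. A weak loss $\Psi:\mathbb R^c\to\mathbb R^d$ lists its cost under each weak label. Their conditional risks are $\eta^\top\tilde\Psi(f)$ and $\eta^\top M^\top\Psi(f)$. We assume neither continuity nor convexity.

### 2.3 Calibration and Properness

For a weight vector $w\in\mathbb R^c$, a *$w$-minimizer* is a minimizer of $f\mapsto w^\top\tilde\Psi(f)$. As in [3], we require minima to be attained.

**Definition 1 (Classification calibration).** $\tilde\Psi$ is *CC at $w$* if $w$-minimizers exist and, when $w$ has a winner, they all have that winner. It is *CC* if it is CC at every $\eta\in\mathcal P$.

**Definition 2 (Ranking calibration).** $\tilde\Psi$ is *RC at $w$* if $w$-minimizers exist and each of them satisfies $w_i>w_j\Rightarrow f_i>f_j$. It is *RC* if it is RC at every $\eta\in\mathcal P$.

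**Definition 3 (Properness).** $\tilde\Psi$ is *strictly proper* if $\eta$ is the only $\eta$-minimizer, for every $\eta\in\mathcal P$.

A weak loss is *$M$-CC*, *$M$-RC* or *strictly $M$-proper* if the minimizers of its own conditional risk satisfy the corresponding condition for every $\eta\in\mathcal P$.

Clearly RC implies CC. Positive scaling of a weight vector changes neither its ordering nor its minimizers. We may therefore use unnormalized posteriors, and a CC (RC) loss is CC (RC) at every $w\ge0$.

## 3 Weak Loss Characterization

### 3.1 Virtual Labels and Class Weights

Fix a $c\times d$ virtual label matrix $\tilde Y$ of full rank. Throughout,

$$\Psi(f)=\tilde Y^\top\tilde\Psi(f),\qquad V=\tilde YM .$$

The conditional risk of the weak loss is

$$\eta^\top M^\top\Psi(f)=(V\eta)^\top\tilde\Psi(f), \tag{1}$$

so its minimizers are the $V\eta$-minimizers of $\tilde\Psi$. To draw conclusions about them we need the following hypothesis.

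> **(H)** $\tilde\Psi$ is CC (respectively, RC) at $V\eta$ for every $\eta\in\mathcal P$.

Every CC (RC) loss satisfies (H) when $V\ge0$, and in particular for all $M$ when $\tilde Y\ge0$. The hypothesis is not stated in [3], but it is used there in Eq. (34) and after Eq. (41).

### 3.2 Maximal Sets of Mixing Matrices

Define

$$\mathcal W_p=\{M\in\mathcal M:\ \tilde YM=\alpha I\text{ for some }\alpha>0\},$$

$$\mathcal W=\{M\in\mathcal M:\ \tilde YM=\lambda I+\mathbf 1v^\top\text{ for some }\lambda>0,\ v\in\mathbb R^c\}.$$

Both sets are empty when $d<c$. Indeed, if $M\in\mathcal W$ and $Mh=0$, then $Vh=0$ makes $h$ constant, and $\mathbf 1^\top h=\mathbf 1_d^\top Mh=0$ makes it zero. When counting dimensions we may thus assume that $\tilde Y$ has rank $c$.

We begin with properness.

**Theorem 1.** *Let $\tilde\Psi$ be strictly proper. Then $\Psi$ is strictly $M$-proper if and only if $M\in\mathcal W_p$. If $\mathcal W_p$ is nonempty, its dimension is at most $dc-c^2$, and at most $dc-c^2-c+1$ when $\mathbf 1_d^\top$ is not in the row space of $\tilde Y$.*

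*Proof.* See the Appendix.

The second bound appears in [3, Theorem 2] without the condition on the row space, but it can fail in that generality. Take $\tilde Y$ with rows $(2,-1,1)$ and $(-1,2,0)$. Then $\tilde YM=I$ whenever the first column of $M$ lies on the segment from $(0,0,1)$ to $(\frac23,\frac13,0)$ and the second lies on the segment from $(\frac13,\frac23,0)$ to $(0,\frac12,\frac12)$. These matrices form a set of dimension $2$, while $dc-c^2-c+1=1$.

We now state the main theorem.

**Theorem 2.**

*(i) Let $M\in\mathcal W$. Then $\Psi$ is $M$-CC ($M$-RC) if and only if (H) holds.*

*(ii) $\mathcal W$ is maximal: there is a loss that is RC at every $w\in\mathbb R^c$ and whose weak loss is neither $M$-CC nor $M$-RC for any $M\in\mathcal M\setminus\mathcal W$.*

*(iii) If $\mathcal W$ is nonempty, its dimension is at most $dc-c^2+1$.*

*Proof.* See the Appendix.

Part (ii) is maximality as defined in [3, Section 3.2], where a mixing matrix is admissible if it works for all calibrated losses. One may also ask whether a particular loss can admit more matrices. The next theorem settles this stronger reading.

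**Theorem 3.** *Suppose that (H) holds and that $\Psi$ is $M$-CC (or $M$-RC). Then $M\in\mathcal W$, unless $c=2$ and $V$ is a nonzero multiple of $\mathbf 1(e_1-e_2)^\top$.*

*In particular, if $V\ge0$ and $\tilde\Psi$ is any CC (RC) loss, then $\Psi$ is $M$-CC ($M$-RC) if and only if $M\in\mathcal W$.*

*Proof.* See the Appendix.

The only additional work in Theorem 3 concerns ties, since a CC loss may behave arbitrarily when $V\eta$ has no winner. This case is not treated in [3].

*Example 1 (Independent labels).* Let the weak labels be vectors $z\in\{0,1\}^c$, and use these vectors as the columns of $\tilde Y$. Then $V_{ij}\ge0$ is the probability that $z_i=1$ given class $j$. If it equals $\alpha$ for $i=j$ and $\beta$ otherwise, then $V=(\alpha-\beta)I+\beta\mathbf 1\mathbf 1^\top$. Hence the weak loss built from any CC loss is $M$-CC exactly when $\alpha>\beta$. Sufficiency for independent labels is [3, Theorem 6].

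## 4 Negative Weights

Both here and in the Appendix we use the classical spherical score (see [4]), written as a loss on all of $\mathbb R^c$:

$$\tilde\Psi^{s}(f)=\mathbf 1-\frac{f}{\|f\|_2}\quad(f\ne0),\qquad \tilde\Psi^{s}(0)=\mathbf 1. \tag{2}$$

By the Cauchy–Schwarz inequality, its $w$-minimizers for $w\ne0$ are the positive multiples of $w$. For $w=0$, every $f$ is a minimizer. Thus $\tilde\Psi^s$ is RC at every $w$, and *$w$ is always a $w$-minimizer*.

If (H) is dropped, the maximal set loses exactly those matrices that produce negative weights.

**Theorem 4.** *The weak loss is $M$-CC for every CC loss $\tilde\Psi$ if and only if $M\in\mathcal W$ and $V\ge0$. The same holds with RC in place of CC.*

*Proof.* By Theorem 2, it remains only to exclude a negative entry $V_{ik}$. Raise the value of (2) at $f=0$ to $\mathbf 1+Te_i$, with $T>0$. No $\eta$-minimizer with $\eta\in\mathcal P$ changes, so the loss is still RC. For $w=Ve_k$ and $T>\|w\|_2/|w_i|$, the only $w$-minimizer is $f=0$. It has no winner, although the posterior $e_k$ has one. So the weak loss is not $M$-CC. ∎

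For instance, take $c=d=2$, $\tilde Y=3I-\mathbf 1\mathbf 1^\top$ and $M=I\in\mathcal W$. The loss just constructed is bounded, and adding a constant to it adds the same constant to $\Psi$. Hence Theorems 3 and 4 of [3] are false as printed, even for bounded non-negative weak losses.

The following examples show that both restrictions in our Theorem 3 are needed.

*Example 2 (The hypothesis).* Let $c=d=2$. Let $\tilde\Psi$ take the values $(0,1)$, $(1,0)$, $(3,2)$, $(2,3)$ at $e_1$, $e_2$, $2e_1$, $2e_2$, and the value $(\frac32,\frac32)$ elsewhere. If $\eta$ has winner $i$, then $\eta^\top\tilde\Psi$ is minimized only at $e_i$ and maximized only at $2e_i$. Thus $\tilde\Psi$ is CC. With $\tilde Y=-I$ and $M=I$, the weak loss is $M$-CC although $M\notin\mathcal W$.

*Example 3 (The exception).* Let $c=2$, and modify (2) to take the value $\mathbf 1$ on the line $f_1=f_2$, the value $(1-1/\sqrt2)\mathbf 1$ at $e_1$, and the value $(1+1/\sqrt2)\mathbf 1$ at $e_2$. This loss is still RC at every $w$. Its only $t\mathbf 1$-minimizer is $e_1$ for $t>0$ and $e_2$ for $t<0$. Let $\tilde Y$ have rows $(1,-1,1)$ and $(1,-1,0)$, and let $M$ consist of the first two columns of the $3\times3$ identity. Then $V\eta=(\eta_1-\eta_2)\mathbf 1$, so $\Psi$ is $M$-RC although $M\notin\mathcal W$.

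## 5 Conclusions

The maximal sets of [3] come from two eigenvector conditions on $V=\tilde YM$. Preserving strict properness makes every posterior a right eigenvector, so $V$ is a multiple of the identity. Preserving the calibration of all losses satisfying (H) makes every difference $e_i-e_j$ a left eigenvector, which leaves the term $\mathbf 1v^\top$ free. For losses known to be calibrated only on the simplex, the condition $V\ge0$ must be added.

## Appendix

### Proof of Theorem 1

Sufficiency is immediate from (1).

Conversely, let $\Psi$ be strictly $M$-proper, and let $\eta\in\mathcal P$ have positive components. Then $\eta$ minimizes both $\eta^\top\tilde\Psi$ and $(V\eta)^\top\tilde\Psi$, so it is a $w$-minimizer for $w=\eta+\varepsilon V\eta$ and any $\varepsilon>0$. For small $\varepsilon$ the vector $w$ is positive, and strict properness gives $\eta=w/\mathbf 1^\top w$. Hence $V\eta$ is a multiple of $\eta$.

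Thus all positive vectors are eigenvectors of $V$. Comparing two independent ones with their sum shows that they share one eigenvalue, so $V=\alpha I$. If $\alpha\le0$, then $\eta$ would maximize the risk $\alpha\eta^\top\tilde\Psi$ and could not be its only minimizer. So $\alpha>0$.

The real $d\times c$ matrices $N$ with $\tilde YN\in\mathbb RI$ form a space of dimension $c(d-c)+1$, and $\mathcal W_p$ lies in a fiber of the column-sum map on this space. That map is nonzero if $\mathcal W_p\neq\emptyset$, which gives the first bound. If $\mathbf 1_d^\top$ is not in the row space of $\tilde Y$, choose $n\in\ker\tilde Y$ with $\mathbf 1_d^\top n=1$. For any $u\in\mathbb R^c$, the matrix $nu^\top$ lies in the space and has column sums $u^\top$. The map then has rank $c$, which gives the second bound. ∎

### Proof of Theorem 2

Part (i) is the observation made in [3, Eq. (41)], and the idea of looking at both sides of a boundary between two classes also comes from [3]. The change in (ii) is that we perturb in an arbitrary direction and subtract, instead of letting the perturbation vanish. The closing eigenvalue comparison is a textbook argument.

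**(i)** The components of $V\eta=\lambda\eta+(v^\top\eta)\mathbf 1$ are ordered exactly as those of $\eta$. By (1), the two conditions coincide.

**(ii)** Take the loss (2) and suppose that its weak loss is $M$-CC. Since $f=V\eta$ minimizes (1), whenever $\eta\ge0$ has a winner, $V\eta$ has the same winner.

Let $h\in\mathbb R^c$ satisfy $h_i>h_j$, and scale it so that all $|h_k|<\frac12$. The positive vectors

$$\eta^{+}=\mathbf 1+e_i+e_j+h,\qquad \eta^{-}=\mathbf 1+e_i+e_j-h \tag{3}$$

have winners $i$ and $j$, respectively. Therefore

$$(e_i-e_j)^\top V\eta^+>0>(e_i-e_j)^\top V\eta^- . \tag{4}$$

Subtracting, we find that for every $h\in\mathbb R^c$,

$$(e_i-e_j)^\top h>0\ \Longrightarrow\ (e_i-e_j)^\top Vh>0. \tag{5}$$

One open half-space through the origin lies in another only if their normals have the same direction. Hence

$$(e_i-e_j)^\top V=\lambda_{ij}(e_i-e_j)^\top,\qquad\lambda_{ij}=\lambda_{ji}>0 .$$

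For distinct $i,j,k$, the identity $(e_i-e_j)+(e_j-e_k)=e_i-e_k$ forces $\lambda_{ij}=\lambda_{jk}=\lambda_{ik}$. So all the $\lambda_{ij}$ equal one number $\lambda>0$, and all rows of $V-\lambda I$ are equal. That is, $M\in\mathcal W$.

**(iii)** The real $d\times c$ matrices $N$ with $\tilde YN=\lambda I+\mathbf 1v^\top$, for some $\lambda\in\mathbb R$ and $v\in\mathbb R^c$, form a space of dimension $c(d-c)+c+1$. If $M\in\mathcal W$, then $V\mathbf 1$ is constant, so this space contains $M\mathbf 1u^\top$ for every $u\in\mathbb R^c$. That matrix has column sums $c\,u^\top$. Prescribing the column sums therefore imposes $c$ independent conditions, leaving dimension $dc-c^2+1$. ∎

### Proof of Theorem 3

Since RC implies CC, it suffices to treat CC. A minimizer of (1) has the winner of $\eta$, if there is one, and by (H) it has the winner of $V\eta$, if there is one. Thus

$$\text{the winners of }\eta\ge0\text{ and of }V\eta\text{ agree whenever both exist.} \tag{6}$$

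Moreover, $Vh\ne0$ for every non-constant $h$. Otherwise the two vectors (3) would give the same risk, and a minimizer would have two winners. So $\ker V\subseteq\mathbb R\mathbf 1$.

*Suppose that the rows of $V$ are distinct.* For $h$ outside finitely many affine hyperplanes, neither $V\eta^+$ nor $V\eta^-$ has two equal components, and (6) gives (4). The linear form $(e_i-e_j)^\top Vh$ is therefore positive on a dense subset of the open set $\{h: h_i>h_j,\ \max_k|h_k|<\frac12\}$. A nonzero linear form that is non-negative on an open set is positive there. So (5) holds, and $M\in\mathcal W$ follows as in Theorem 2.

*Suppose that two rows agree*, say the first two. Then $V$ is singular, so its kernel is $\mathbb R\mathbf 1$ and its range is the hyperplane $w_1=w_2$. This cannot happen when $V\ge0$, because $V\mathbf 1=0$ would force $V=0$. For $c=2$ it is the stated exception.

For $c\ge3$, choose $g$ and $h$ with $Vg=e_3$ and $Vh=\mathbf 1$. Since $h$ is not constant, there is a real $t$ for which some component of $g+th$ exceeds the third. Its image $e_3+t\mathbf 1$ has winner $3$. A small perturbation gives $g+th$ a winner other than $3$ and leaves the winner of the image unchanged. Adding a large multiple of $\mathbf 1\in\ker V$ makes the vector positive, which contradicts (6).

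The last assertion of the theorem now follows from Theorem 2(i), since $V\ge0$ implies (H). ∎

## References

1. Bacaicoa-Barber, D., Cid-Sueiro, J.: A unified view of forward and backward losses for learning from weak labels. Machine Learning (2025)
2. Cid-Sueiro, J.: Proper losses for learning from partial labels. In: Advances in Neural Information Processing Systems 25 (2012)
3. Cid-Sueiro, J., García-García, D., Santos-Rodríguez, R.: Consistency of losses for learning from weak labels. In: ECML PKDD (2014)
4. Gneiting, T., Raftery, A.E.: Strictly proper scoring rules, prediction, and estimation. Journal of the American Statistical Association 102, 359–378 (2007)
5. Kirscher, T., Kahl, K.-C., Kovacs, B., et al.: Rethinking post-hoc calibration in semantic segmentation. arXiv:2607.01902 (2026)
6. Mattei, P.-A., Loureiro, B.: The well-tempered classifier: some elementary properties of temperature scaling. arXiv:2602.14862 (2026)
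7. Tewari, A., Bartlett, P.L.: On the consistency of multiclass classification methods. Journal of Machine Learning Research 8, 1007–1025 (2007)
8. Yoshida, S.M., Takenouchi, T., Sugiyama, M.: Lower-bounded proper losses for weakly supervised classification. In: ICML (2021). arXiv:2103.02893
9. Zhang, T.: Statistical analysis of some multi-category large margin classification methods. Journal of Machine Learning Research 5, 1225–1251 (2004)
10. Zhu, Y., Zhang, J., Gangrade, A., Scott, C.: Label noise: ignorance is bliss. In: Advances in Neural Information Processing Systems 37 (2024). arXiv:2411.00079
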